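\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Mn}{M$^{\natural}$}

\title{A Multiple Exchange Property with Prescribed Cardinality\\
for \Mn-concave Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murota proved that, for an \Mn-concave set function and sets $X,Y$, any
$I\subseteq X\setminus Y$ can be exchanged for a subset of $Y\setminus X$ of at
most the same size without lowering the total value. We generalize this theorem
by replacing $I$ with an arbitrary set $S$, which may meet both $X$ and $Y$. The
number of elements of $S$ in $X$ can be brought to any prescribed value between
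$|X\cap S|$ and $|Y\cap S|$, by an exchange whose size is bounded in terms of $S$
alone. The result also contains the exchange theorem behind the equitability of
matroids, and extends it to all valuated matroids and \Mn-concave functions.
We further obtain valuated forms of Greene's exchange theorem and of weighted
equitability.
\end{abstract}

\section{Introduction}

\Mn-concave set functions are a basic class in discrete convex analysis
\cite{Mbook}. They include valuated matroids and the gross substitutes valuations
of mathematical economics. For such a function $f$ and sets $X,Y$, call a pair
$I\subseteq X\setminus Y$, $J\subseteq Y\setminus X$ \emph{exchangeable} if
\begin{equation}\label{exch}
f(X)+f(Y)\le f((X\setminus I)\cup J)+f((Y\setminus J)\cup I).
\end{equation}
Extending the multiple exchange property of matroid bases
\cite{Bry73,Gre73,Woo74}, Murota showed that every $I$ has an exchangeable partner
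$J$ \cite{Mmult}, and then that one can require $|J|\le|I|$ \cite{Mstrong}.

More is now known for matroids without a valuation. Suppose that a set $S$ has
more elements in one basis than in another. Akrami, Liu, Raj, and V\'egh
\cite{ALRV} proved that some exchange transfers exactly one unit of $S$ to the
second basis and uses only one element outside $S$. This settled the equitability
conjecture of Fekete and Szab\'o. B\'erczi, Liu, Reis, and Tarnawski \cite{BLRT}
derived a weighted version. Oki and Schwarcz \cite{OS} extended multiple exchange
to the case where elements of both bases are required to move. They also noted
that the theorem of \cite{ALRV} and multiple exchange do not seem to imply each
other, and gave a common generalization for matroids representable in
characteristic zero.

The aim of this paper is a common generalization of the theorems of \cite{Mstrong}
and \cite{ALRV} that holds for every \Mn-concave function. To our knowledge, even
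the transfer of one unit was not known for general valuated matroids.
Section~\ref{SCresults} states the results. Section~\ref{SClemmas} proves two
exchange lemmas for valuated matroids, from which the theorems are derived in
Sections~\ref{SCmain} and~\ref{SCweight}.

\section{Results}\label{SCresults}

Let $N$ be a finite set. For $f:2^N\to\RR\cup\{-\infty\}$ put
$\dom f=\{X\mid f(X)>-\infty\}$. We write $X-I+J$ for $(X\setminus I)\cup J$, omit
braces around single elements, and put $w(X)=\sum_{i\in X}w_i$ for a vector $w$.

A function $f$ with $\dom f\ne\emptyset$ is \emph{\Mn-concave} if it has the
following property.
\begin{quote}
\textbf{(\Mn-EXC)} For $X,Y\in\dom f$ and $i\in X\setminus Y$, there is an
exchangeable pair $(\{i\},J)$ with $|J|\le1$.
\end{quote}
It is a \emph{valuated matroid} if, in addition, all members of $\dom f$ have the
same size. In that case $|I|=|J|$ for every exchangeable pair. The basis family of
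a matroid corresponds to a valuated matroid with values in $\{0,-\infty\}$.

The two theorems to be generalized are as follows.

\begin{theorem}[\cite{Mstrong}]\label{THmurota}
Let $f$ be \Mn-concave and $X,Y\in\dom f$. For every $I\subseteq X\setminus Y$
there is an exchangeable pair $(I,J)$ with $|J|\le|I|$.
\end{theorem}

\begin{theorem}[\cite{ALRV}]\label{THalrv}
Let $X,Y$ be disjoint bases of a matroid and let $|X\cap S|>|Y\cap S|$. There are
$I\subseteq X\cap S$ and $J\subseteq Y$ with $|J\setminus S|=1$ such that $X-I+J$
and $Y-J+I$ are bases.
\end{theorem}

We consider an exchange property in which the net number of elements of $S$
passing from $X$ to $Y$ is prescribed.
\begin{quote}
\textbf{(\Mn-EXC$_{\rm mc}$)} For $X,Y\in\dom f$, $S\subseteq N$, and any integer
$p$ with $0\le p\le|X\cap S|-|Y\cap S|$, there is an exchangeable pair $(I,J)$ with
\begin{align}
|I\cap S|-|J\cap S|&=p,\label{net}\\
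\max(|I|,|J|)&\le|I\cap S|+|(Y\setminus X)\cap S|.\label{size}
\end{align}
\end{quote}
These conditions give $|I|,|J|\le p+2|(Y\setminus X)\cap S|$, however large $X$ and
$Y$ are. Our main result is the following.

\begin{theorem}\label{THmain}
Every \Mn-concave function satisfies {\rm(\Mn-EXC$_{\rm mc}$)}. If
\begin{equation}\label{half}
2p\le|X\cap S|-|Y\cap S|+1,
\end{equation}
the last term of \eqref{size} can be omitted; that is, one can require
$I\subseteq S$ and $|J|\le|I|$.
\end{theorem}
\begin{proof}
The proof is in Section~\ref{SCmain}. It uses neither Theorem~\ref{THmurota} nor
Theorem~\ref{THalrv}.
\end{proof}

For $S\subseteq X\setminus Y$ and $p=|S|$, conditions \eqref{net} and \eqref{size}
say exactly that $I=S$ and $|J|\le|I|$. This is Theorem~\ref{THmurota}.
Theorem~\ref{THalrv} is the case $p=1$ for a matroid, where \eqref{half} holds
automatically. Taking $S=\{i\}$ and $p=1$ gives (\Mn-EXC), so we have a
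characterization.

\begin{corollary}
A function with nonempty effective domain is \Mn-concave if and only if it
satisfies {\rm(\Mn-EXC$_{\rm mc}$)}.
\end{corollary}

The range of $p$ cannot be enlarged in general. Pair the elements of two disjoint
sets $X,Y$ of equal size so that each element of $Y\cap S$ is paired with one of
$X\cap S$. In the matroid whose bases take one element from each pair, every
exchangeable pair has $0\le|I\cap S|-|J\cap S|\le|X\cap S|-|Y\cap S|$.

We do not claim that \eqref{size} is best possible when \eqref{half} fails. For
unvaluated matroids representable in characteristic zero its last term can always
be omitted \cite[Theorem 1.13]{OS}. Whether this is so for all \Mn-concave
functions, or even for all matroids, is not decided here.

\begin{corollary}\label{COmaj}
Let $f$ be \Mn-concave and $S\subseteq N$.

{\rm(1)} The sequence $\Phi(k)=\max\{f(Z)+f(N\setminus Z)\mid |Z\cap S|=k\}$,
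$0\le k\le|S|$, is symmetric and unimodal.

{\rm(2)} Let $X_1,\dots,X_m\in\dom f$, and let $(k_1,\dots,k_m)$ be an integer
vector majorized by $(|X_1\cap S|,\dots,|X_m\cap S|)$. There are sets
$X_1',\dots,X_m'$, covering each element as often as $X_1,\dots,X_m$ do, with
$|X_i'\cap S|=k_i$ for all $i$ and $\sum_if(X_i')\ge\sum_if(X_i)$.
\end{corollary}
\begin{proof}
(1) Symmetry is clear. Theorem~\ref{THmain} with $p=1$ gives
$\Phi(k)\le\Phi(k-1)$ for $2k>|S|$.

(2) A majorized integer vector is reached by permutations and by unit transfers
from a larger entry to a smaller one \cite[Chapter 5]{MO}. Theorem~\ref{THmain}
with $p=1$ performs each transfer.
\end{proof}

\begin{remark}
The sequence $\Phi$ need not be concave, so \eqref{net} cannot be enforced by a
Lagrange multiplier. Let $f$ be the rank function of the vectors
$e_1,e_1,e_2,e_3,e_2+e_3,e_1+e_2+e_3$, numbered $1,\dots,6$, and let
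$S=\{1,2,3,4\}$. Then $\Phi=(5,5,6,5,5)$, with the maximum attained at
$Z=\{1,3,5\}$.
\end{remark}

Both the range of $p$ and the bound \eqref{size} improve when there are few
exchanges inside $S$. Call $L\subseteq(Y\setminus X)\cap S$ a \emph{blocking set}
if it meets $J$ for every exchangeable pair $(I,J)$ with $I\cup J\subseteq S$ and
$|I|=|J|\ge1$. The whole of $(Y\setminus X)\cap S$ is always a blocking set.

\begin{theorem}\label{THblock}
Let $f$ be \Mn-concave, $X,Y\in\dom f$, $S\subseteq N$, and let $L$ be a blocking
set. For every integer $p$ with $0\le p\le|(X\setminus Y)\cap S|-|L|$, there is an
exchangeable pair $(I,J)$ satisfying \eqref{net} and
$\max(|I|,|J|)\le|I\cap S|+|L|$.
\end{theorem}
\begin{proof}
See Section~\ref{SCmain}.
\end{proof}

The case $L=\emptyset$ lets the set $J$ of Theorem~\ref{THmurota} avoid given
elements. For matroids, part (2) below is Greene's theorem \cite{Gre74}, and a
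counterpart of part (3) is \cite[Corollary 6.18]{OS}.

\begin{corollary}\label{COavoid}
Let $f$ be \Mn-concave, $X,Y\in\dom f$, $I\subseteq X\setminus Y$, and
$K\subseteq Y\setminus X$.

{\rm(1)} There is an exchangeable pair $(I',J')$ with $I'\subseteq I$,
$J'\subseteq K$, $|I'|=|J'|\ge1$, or an exchangeable pair $(I,J)$ with
$J\cap K=\emptyset$, $|J|\le|I|$.

{\rm(2)} If $f$ is a valuated matroid and $|I|+|K|>|Y\setminus X|$, the first
alternative holds.

{\rm(3)} If $f$ is a valuated matroid and a unique $J\subseteq Y\setminus X$
maximizes the right-hand side of \eqref{exch}, then \eqref{exch} holds with
equality for this $J$.
\end{corollary}
\begin{proof}
(1) If the first alternative fails, use Theorem~\ref{THblock} with $S=I\cup K$,
$L=\emptyset$, and $p=|I|$.

(2) The second alternative would give $|I|=|J|\le|Y\setminus X|-|K|$.

(3) Apply (1) to $X'=X-I+J$ and $Y'=Y-J+I$, with $J$ and
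$(Y\setminus X)\setminus J$ in place of $I$ and $K$. Uniqueness excludes the first
alternative. Hence $J$ can be exchanged back for $I$, and
$f(X')+f(Y')\le f(X)+f(Y)$. The reverse inequality is Theorem~\ref{THmurota}.
\end{proof}

Finally, the count $|X\cap S|$ may be replaced by a weight. The next theorem
extends \cite[Theorem 2]{BLRT} from matroids to \Mn-concave functions. The constant
$1/2$ is best possible, as $0$--$1$ weights show.

\begin{theorem}\label{THweight}
Let $f$ be \Mn-concave, $X,Y\in\dom f$, and $w\in[0,1]^N$. For every real $\tau$
between $w(X)$ and $w(Y)$ there is an exchangeable pair $(I,J)$ such that
$|w(X-I+J)-\tau|\le1/2$ and $|X-I+J|$ lies between $|X|$ and $|Y|$.
\end{theorem}
\begin{proof}
See Section~\ref{SCweight}.
\end{proof}

\section{Two exchange lemmas for valuated matroids}\label{SClemmas}

We use two published results. The first is \cite[Theorem 8.21]{Mbook}; see also
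\cite[Theorem 3]{Mstrong}. For the second see \cite{Mvmi} or
\cite[Section 5.2]{Mmat}.

\begin{theorem}[Fenchel-type duality]\label{THfenchel}
For valuated matroids $f_1,f_2$ on a finite set $R$,
\[
\max_{P\subseteq R}\{f_1(P)+f_2(P)\}
=\inf_{q\in\RR^R}\Bigl[\max_{P\subseteq R}\{f_1(P)-q(P)\}
+\max_{P\subseteq R}\{f_2(P)+q(P)\}\Bigr].
\]
If this value is finite, the infimum is attained.
\end{theorem}

\begin{theorem}[Unique-max lemma]\label{THunique}
Let $\omega$ be a valuated matroid, $A\in\dom\omega$, and $|T|=|A|$. Join
$x\in A\setminus T$ and $y\in T\setminus A$ by an edge of weight
$\omega(A-x+y)-\omega(A)$ whenever this is finite. If this bipartite graph has
exactly one perfect matching of maximum weight, then $\omega(T)-\omega(A)$ equals
that weight.
\end{theorem}

Throughout this section $\omega$ is a valuated matroid on a finite set $E$,
\[
F(T)=\omega(T)+\omega(E\setminus T)\qquad(T\subseteq E),
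\]
and $(A,B)$ is a partition of $E$ with $F(A)>-\infty$. Subtracting a linear
function from $\omega$ gives a valuated matroid and changes $F$ only by a constant.

\subsection{The exchange graph}

The \emph{exchange graph} is the directed graph on $E$ that has, for $x\in A$ and
$y\in B$, arcs $(x,y)$ and $(y,x)$ of weights
\[
\ell(x,y)=\omega(A-x+y)-\omega(A),\qquad \ell(y,x)=\omega(B-y+x)-\omega(B).
\]
Arcs of weight $-\infty$ are omitted, and arcs of weight $0$ are called
\emph{tight}. Cycles are directed and simple.

Let $T\in\dom\omega$ and $y\in B$. The exchange property, applied to $(T,A,y)$ or
to $(B,T,y)$, gives
\begin{align}
y\in T&\ \Longrightarrow\ \omega(T)\le\omega(T-y+x)+\ell(x,y)
 \ \text{ for some }x\in A\setminus T,\label{peel1}\\
y\notin T&\ \Longrightarrow\ \omega(T)\le\omega(T-x+y)+\ell(y,x)
 \ \text{ for some }x\in A\cap T.\label{peel2}
\end{align}

\begin{lemma}\label{LMcycle}
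Let $\Gamma$ be a cycle with vertex set $W$. If every other family of disjoint
cycles with vertex set $W$ has smaller total weight, then
$F(A\triangle W)=F(A)+\ell(\Gamma)$.
\end{lemma}
\begin{proof}
Such a family is the union of a perfect matching directed from $W\cap A$ to
$W\cap B$ and one directed the other way, and the two can be chosen independently.
So each of the two matchings in $\Gamma$ is the unique one of maximum weight in its
direction. Apply Theorem~\ref{THunique} to $A$ and to $B$.
\end{proof}

\begin{lemma}\label{LMnormal}
Let $S\subseteq E$, and suppose that $F(T)\le F(A)$ whenever
$T\setminus S=A\setminus S$. After subtracting a suitable linear function from
$\omega$, all arcs inside $S$ have weight at most $0$, and
\begin{equation}\label{normal}
\omega(T)\le\omega(A)\quad\text{whenever }T\setminus S=A\setminus S.
\end{equation}
\end{lemma}
\begin{proof}
The functions $f_1(P)=\omega((A\setminus S)\cup P)$ and
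$f_2(P)=\omega((B\setminus S)\cup(S\setminus P))$ are valuated matroids on $S$, and
$A\cap S$ maximizes their sum. By Theorem~\ref{THfenchel} there is $q\in\RR^S$ such
that $A\cap S$ maximizes both $f_1-q$ and $f_2+q$. Extend $q$ by zero. Then each of
$A$ and $B$ maximizes $\omega-q$ among the sets that agree with it outside $S$.
\end{proof}

\subsection{Transfer of one unit}

The next lemma is the valuated form of Theorem~\ref{THalrv}. From \cite{ALRV} we
take the plan of selecting a strongly connected component with a surplus and
closing a cycle through one element outside $S$. Their circuit-elimination
argument is replaced here by Lemma~\ref{LMnormal} and a maximality argument.

\begin{lemma}\label{LMunit}
If $S\subseteq E$ and $|A\cap S|>|B\cap S|$, there are $t\in B\setminus S$ and
$T\subseteq E$ with
\[
F(T)\ge F(A),\qquad T\setminus S=(A\setminus S)+t,\qquad |T\cap S|=|A\cap S|-1.
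\]
\end{lemma}
\begin{proof}
We may replace $A$ by a maximizer of $F$ among the sets that agree with $A$ outside
$S$, and $B$ by its complement. This preserves $|A|$ and hence $|A\cap S|$. We may
then assume the conclusions of Lemma~\ref{LMnormal}.

\emph{Step 1: a cycle of nonnegative weight.}
The graph of tight arcs on $S$ has a strongly connected component $C$ with
$|C\cap A|>|C\cap B|$. Choose $U\subseteq C\cap A$ and $V\subseteq C\cap B$ with
$\omega(A-U+V)=\omega(A)$ and with $|U|$ as large as possible; the empty sets are
candidates. Put $A'=A-U+V$. Since $|U|=|V|<|C\cap A|$, there is
$x'\in(C\cap A)\setminus U$.

By the exchange property for $(A',B,x')$, there is $y\in B\setminus V$ such that
$A''=A'-x'+y$ satisfies $\omega(A'')+\ell(y,x')\ge\omega(A)$. By \eqref{peel1}
there is $x\in U+x'\subseteq C$ with $\omega(A'')\le\omega(A''-y+x)+\ell(x,y)$. The
set $A''-y+x$ agrees with $A$ outside $S$, so \eqref{normal} yields
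\begin{equation}\label{sandwich}
-\ell(y,x')\le\omega(A'')-\omega(A)\le\ell(x,y).
\end{equation}

Suppose that $y\in S$. Then the left-hand side is nonnegative and the right-hand
side is nonpositive, so all three terms vanish. The tight arcs $(x,y)$ and $(y,x')$
put $y$ in $C$, and the pair $(U+x',V+y)$ contradicts the maximality of $|U|$.

Therefore $t=y$ lies in $B\setminus S$. Add the arcs $(x,t)$ and $(t,x')$ to a
tight path from $x'$ to $x$ in $C$, which is trivial if $x=x'$. By
\eqref{sandwich}, this gives a cycle through $t$ in $S+t$ of nonnegative weight.

\emph{Step 2: an exchange along a cycle.}
Among the cycles through $t$ in $S+t$, choose $\Gamma$ of maximum weight and,
subject to this, with fewest vertices. Write it as $t=v_0,v_1,\dots,v_h=t$, and let
$d_i$ be the weight of its first $i$ arcs. Thus $d_0=0$ and $d_h=\ell(\Gamma)\ge0$.

For an arc $(v_i,v_j)$ with $0\le i<h$ and $0<j\le h$, the closed walk
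$v_0,\dots,v_i,v_j,\dots,v_h$ has weight $d_i+\ell(v_i,v_j)+d_h-d_j$. Deleting
cycles inside $S$ turns it into a cycle through $t$ without lowering its weight.
Hence
\[
\ell(v_i,v_j)\le d_j-d_i.
\]
The inequality is strict if $j>i+1$, since the walk is then a shorter cycle.

A family of disjoint cycles on the vertex set $W$ of $\Gamma$ consists of arcs
$(v_i,v_{\sigma(i)})$ for a bijection $\sigma:\{0,\dots,h-1\}\to\{1,\dots,h\}$. Its
weight is at most $\sum_i(d_{\sigma(i)}-d_i)=d_h$. Equality requires
$\sigma(i)\le i+1$ for all $i$, which forces $\sigma(i)=i+1$ for all $i$. By
Lemma~\ref{LMcycle}, $T=A\triangle W$ has the required properties.
\end{proof}

\subsection{Multiple exchange avoiding a set}

The next proof passes to the Fenchel dual, as in \cite{Mmult,Mstrong}. The
inequality \eqref{alphabeta} takes the place of the submodularity of conjugate
functions used there.

\begin{lemma}\label{LMavoid}
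Let $I\subseteq A$ and $K\subseteq B$. Suppose that $F(A-U+V)<F(A)$ for all
$U\subseteq I$ and $V\subseteq K$ with $|U|=|V|\ge1$. Then $F(A-I+J)\ge F(A)$ for
some $J\subseteq B\setminus K$.
\end{lemma}
\begin{proof}
Put $S=I\cup K$ and normalize $\omega$ by Lemma~\ref{LMnormal}. There is no cycle
of tight arcs in $S$. Indeed, a shortest one has no tight chord, so
Lemma~\ref{LMcycle} applies to it and contradicts the hypothesis. We can therefore
choose $\nu\in\RR^S$ with $\nu_u<\nu_v$ for every tight arc $(u,v)$ in $S$.
Subtracting $\varepsilon\nu$ from $\omega$ adds $\varepsilon(\nu_u-\nu_v)$ to
$\ell(u,v)$. Taking $\varepsilon>0$ small, we may assume that
\begin{equation}\label{negative}
\text{all arcs inside $S$ have negative weight.}
\end{equation}

Let $R=B\setminus K$ and $m=|I|$. Fix $q\in\RR^R$, extend it by zero, and put
$\omega_q=\omega-q$. The weights of arcs inside $S$ are the same for $\omega_q$ as
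for $\omega$. For $0\le k\le m$ define
\[
\alpha_k=\max\omega_q(A-U+V),\qquad \beta_k=\max\omega_q(B-V+U),
\]
where both maxima are over $U\subseteq I$ and $V\subseteq R$ with $|U|=|V|=k$, and
an empty maximum is $-\infty$. We claim that
\begin{equation}\label{alphabeta}
\alpha_k+\beta_l\le\alpha_{k+1}+\beta_{l+1}\qquad(k,l\ge0,\ k+l<m).
\end{equation}

We may assume that the left-hand side is finite. Choose maximizers $A'=A-U+V$ for
$\alpha_k$ and $B'=B-V'+U'$ for $\beta_l$ with $|U\cap U'|$ minimum. Since $k+l<m$,
there is $x\in I\setminus(U\cup U')\subseteq A'\setminus B'$. The exchange property
gives
\[
y\in B'\setminus A'=(U\cap U')\cup K\cup(R\setminus(V\cup V'))
\]
such that $A''=A'-x+y$ and $B''=B'-y+x$ satisfy
\begin{equation}\label{afterswap}
\omega_q(A'')+\omega_q(B'')\ge\alpha_k+\beta_l.
\end{equation}
\begin{itemize}
\item Suppose that $y\in U\cap U'$. Then $A''$ and $B''$ are candidates for
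$\alpha_k$ and $\beta_l$, so both are maximizers. The pair $(A'',B')$ contradicts
the minimality of $|U\cap U'|$, because $(U-y+x)\cap U'=(U\cap U')-y$.

\item Suppose that $y\in K$. By \eqref{peel1} and \eqref{negative}, some $z\in U+x$
satisfies $\omega_q(A'')<\omega_q(A''-y+z)\le\alpha_k$. By \eqref{peel2} and
\eqref{negative}, some $z'\in U'+x$ satisfies
$\omega_q(B'')<\omega_q(B''-z'+y)\le\beta_l$. This contradicts \eqref{afterswap}.

\item Hence $y\in R\setminus(V\cup V')$. Then $A''$ and $B''$ are candidates for
$\alpha_{k+1}$ and $\beta_{l+1}$, which proves \eqref{alphabeta}.
\end{itemize}

Since $\alpha_0$ and $\beta_0$ are finite, the cases $l=0$ and $k=0$ of
\eqref{alphabeta} show inductively that all $\alpha_k$ and $\beta_l$ are finite.
Summing \eqref{alphabeta} over $k+l=m-1$ gives
\begin{equation}\label{dualbound}
\alpha_m+\beta_m\ge\alpha_0+\beta_0=F(A)-q(R).
\end{equation}
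In particular, $f_1(J)=\omega(A-I+J)$ and $f_2(J)=\omega(B-J+I)$ have nonempty
effective domains in $2^R$, so they are valuated matroids on $R$. We have
\[
\alpha_m=\max_J\{f_1(J)-q(J)\},\qquad \beta_m+q(R)=\max_J\{f_2(J)+q(J)\}.
\]
As \eqref{dualbound} holds for every $q$, Theorem~\ref{THfenchel} gives
$\max_J\{f_1(J)+f_2(J)\}\ge F(A)$.
\end{proof}

\section{The proof of Theorems~\ref{THmain} and~\ref{THblock}}\label{SCmain}

\subsection{Reduction to a valuated matroid}\label{SCreduce}

Let $f$ be \Mn-concave, and let $r$ and $s$ be the largest and smallest sizes of a
member of $\dom f$. Add $r-s$ dummy elements to $N$. Define
$\hat f(Z)=f(Z\cap N)$ if $|Z|=r$, and $\hat f(Z)=-\infty$ otherwise. Then
$\hat f$ is a valuated matroid \cite[Section 4]{Mstrong}.

Given $X,Y\in\dom f$, complete them to sets $\hat X,\hat Y$ of size $r$ by adding
two sets of dummy elements, one contained in the other. Put
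\[
A=\hat X\setminus\hat Y,\quad B=\hat Y\setminus\hat X,\quad E=A\cup B,\quad
\omega(T)=\hat f((\hat X\cap\hat Y)\cup T)\quad(T\subseteq E).
\]
Then $\omega$ is a valuated matroid and $F(A)=f(X)+f(Y)$. The set $E$ contains
$\bigl||X|-|Y|\bigr|$ dummy elements, all in $A$ or all in $B$.

Call $T\subseteq E$ \emph{good} if $F(T)\ge F(A)$. The complement of a good set is
good. A good set has size $|A|$ and yields the exchangeable pair
\[
I=(A\setminus T)\cap N,\qquad J=B\cap T\cap N.
\]
Counting the dummy elements in $T$ shows that $|X-I+J|$ lies between $|X|$ and
$|Y|$. Since $|A\setminus T|=|B\cap T|$ and one of $A,B$ has no dummy element,
\begin{equation}\label{maxIJ}
\max(|I|,|J|)=|A\setminus T|.
\end{equation}

\subsection{Attaining the prescribed cardinality}

Replacing $S$ by $S\cap(X\triangle Y)$ changes neither theorem, so assume
$S\subseteq X\triangle Y$. Put $a=|A\cap S|$, $b=|B\cap S|$, and $k=a-p$. Condition
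\eqref{net} means $|T\cap S|=k$. By \eqref{maxIJ}, the quantity
$\max(|I|,|J|)-|I\cap S|$ to be bounded equals
\[
c(T)=|(A\setminus S)\setminus T|.
\]

\emph{Case 1: \eqref{half} holds}, that is, $2k\ge a+b-1$. Start with $T=A$. While
$|T\cap S|>k$, we have $2|T\cap S|>a+b$, so Lemma~\ref{LMunit} applies to the
partition $(T,E\setminus T)$. It keeps $T$ good, lowers $|T\cap S|$ by one, and
enlarges $T\setminus S$. We end with $|T\cap S|=k$ and $c(T)=0$.

\emph{Case 2: \eqref{half} fails}, so that $2k<a+b$. Let $L$ be a blocking set with
$p+|L|\le a$, and choose $I_0\subseteq A\cap S$ of size $p+|L|$. By the definition
of a blocking set, Lemma~\ref{LMavoid} applies to $I_0$ and
$K=(B\cap S)\setminus L$. It gives a good set $T=A-I_0+J_0$ with
$J_0\cap S\subseteq L$. Thus
\[
k-|L|\le|T\cap S|\le k,\qquad c(T)=0.
\]
While $|T\cap S|<k$, the set $E\setminus T$ contains more than half of $S$, so
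Lemma~\ref{LMunit} applies to the partition $(E\setminus T,T)$. It keeps $T$ good,
raises $|T\cap S|$ by one, and removes one element from $T\setminus S$. After at
most $|L|$ steps we have $|T\cap S|=k$ and $c(T)\le|L|$.

The two cases prove Theorem~\ref{THblock}. The choice $L=(Y\setminus X)\cap S$
gives the first assertion of Theorem~\ref{THmain}, and Case 1 gives the second.
\qed

\section{The proof of Theorem~\ref{THweight}}\label{SCweight}

We follow the duality argument of \cite[Section 2]{BLRT}, with Lemma~\ref{LMunit}
in place of Theorem~\ref{THalrv}. Use the reduction of Section~\ref{SCreduce}, give
the dummy elements weight $0$, and subtract $w(X\cap Y)$ from $\tau$. Then $\tau$
lies between $w(A)$ and $w(B)$, and we need a good set $T$ with
$|w(T)-\tau|\le1/2$.

Suppose there is none. The good sets then split into two families $\mathcal F^+$
and $\mathcal F^-$, with weights above $\tau+1/2$ and below $\tau-1/2$,
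respectively. Each family contains one of $A,B$. Hence
\[
\gamma=\max_{u\in[0,1]^E}\ \min_{T\in\mathcal F^+,\,T'\in\mathcal F^-}
\{u(T)-u(T')\}>1.
\]
Let $u$ attain the maximum. By the minimax theorem there is a probability
distribution on the pairs $(T,T')$ attaining the inner minimum for $u$ with the
following property. If $z$ is the expected difference of the characteristic vectors
of $T$ and $T'$, then $u$ maximizes $\langle\cdot,z\rangle$ over $[0,1]^E$.

It follows that $z_e=0$ whenever $0<u_e<1$. For $S=\{e\mid u_e=1\}$ we obtain
$z(S)=\langle u,z\rangle=\gamma>0$. So there are a minimizer $T$ of $u$ on
$\mathcal F^+$ and a maximizer $T'$ of $u$ on $\mathcal F^-$ with
$|T\cap S|>|T'\cap S|$.

If $|T\cap S|>|S|/2$, Lemma~\ref{LMunit} gives a good set $T_1$ and $t\notin S$
with $u(T)-u(T_1)=1-u_t\in(0,1]$. Then $T_1\in\mathcal F^-$ by the choice of $T$,
contradicting $\gamma>1$. Otherwise $|T'\cap S|<|S|/2$. Applying
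Lemma~\ref{LMunit} to $E\setminus T'$ and taking the complement gives a good set
$T_1$ with $u(T_1)-u(T')\in(0,1]$. Then $T_1\in\mathcal F^+$, again contradicting
$\gamma>1$. \qed

\end{document}
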